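\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\T}{^{\rm T}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\sgn}{{\rm sgn}}

\title{High-Dimensional Composite Quantile Regression with Signed Weights:\\ Optimal Oracle Rates beyond the Root-$n$ Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moon and Zhou [{\it Electron. J. Statist.} {\bf 17} (2023) 2067--2119] proved that iteratively reweighted $\ell_1$-penalized smoothed composite quantile regression with $q$ levels estimates a strong $s$-sparse signal at the rate $\sqrt{(s+\log q)/n}$. We let the data choose the levels and their weights, allow negative weights, and halve the bandwidth at each iteration. The resulting polynomial-time estimator has an error bound under every error distribution. It recovers the rate above without the $\log q$ term, under weaker conditions on the noise, the signal and the sample size. For a class of error laws that need not be symmetric, unimodal or log-concave, it attains the oracle rate $\omega(s/n)$ once $s$ exceeds a logarithmic term, where $\omega$ is the Hellinger modulus of the unknown law. This rate is $s/n$ for a density with a jump and is faster for a density with a pole, even if the singularity is interior to the support and the errors have no mean. The required signal strength is $s^{-1/2}\omega(s\log(ep/s)/n)$. Both the rate and this threshold are optimal up to constants, even among estimators that know the error law.
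\end{abstract}

\section{Introduction}

Let a response $y$ and covariates $x\in\RR^p$ follow the linear model $y=\beta_0^*+x\T\beta^*+\varepsilon$, where $\beta^*$ has $s$ nonzero entries and the noise $\varepsilon$ is independent of $x$. With $n$ observations and Gaussian noise, the minimax error is of order $\sqrt{s\log(ep/s)/n}$. It drops to the oracle rate $\sqrt{s/n}$ when the nonzero coefficients exceed a multiple of $\sqrt{\log(ep/s)/n}$ \citep{N2019}.

Composite quantile regression (CQR), due to \citet{ZY2008}, gives results of this kind without moment conditions by averaging check losses over $q$ quantile levels. \citet{GZ2020} studied its penalized form. \citet{MZ2023} combined it with convolution smoothing and iterative reweighting, as \citet{TWZ2022} had done for a single level. Their main result (Theorem 3.3 in the arXiv version) assumes a sub-Gaussian design and a Lipschitz error density that is at least $\underline f$ at the chosen quantiles. Its bandwidth conditions require $n\gtrsim sq\log p$. If all nonzero coefficients exceed a multiple of $\underline f^{-1}\sqrt{\log(p)/n}$, their estimator satisfies
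\begin{equation}\label{eq:MZ}
\|\hat\beta-\beta^*\|_2\lesssim \underline f^{-1}\sqrt{(s+\log q+z)/n}
\end{equation}
with probability at least $1-q/p-2e^{-(s+z)}$.

The oracle behind \eqref{eq:MZ} knows the support but uses a fixed loss. An oracle that also knows the error law can be far more accurate, because jumps, poles, zeros and cusps of the density permit rates faster than $n^{-1/2}$ \citep{IH1981}. Consider the skewed Cauchy density
\begin{equation}\label{eq:cauchy}
f(t)=\frac{1+\sgn(t)/2}{\pi(1+t^2)} .
\end{equation}
We will see that its oracle rate is $s/n$. A convex loss does not exploit this jump. Indeed, $f\le C\min(F,1-F)$, where $F$ is the distribution function, so every nondecreasing score $\psi$ has $\int f\,d\psi\le C\{{\rm Var}\,\psi(\varepsilon)\}^{1/2}$. The usual variance factor ${\rm Var}\,\psi(\varepsilon)/(\int f\,d\psi)^2$ is therefore bounded away from zero over all choices of levels and nonnegative weights.

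In this paper we match this stronger oracle in polynomial time. At each bandwidth we fit levels and signed weights to the current residuals, and take one weighted $\ell_1$-penalized Newton step. Theorem~\ref{thm:path} shows, for an arbitrary error law, that the error halves with the bandwidth for as long as the information in the smoothed law exceeds the local complexity of the signal. Theorem~\ref{thm:main} then gives the bound
\begin{equation}\label{eq:intro}
\|\hat\beta-\beta^*\|_2\lesssim\omega\Big(\frac{s+q\log n+z}{n}\Big)
\quad\text{if}\quad
\min_{j:\beta_j^*\ne0}|\beta_j^*|\gtrsim\frac1{\sqrt s}\,\omega\Big(\frac{s\log(ep/s)}n\Big).
\end{equation}
Here $\omega$ is the Hellinger modulus of the error law \citep{DL1991}, and $q$ is a number of cut points that retains a fixed fraction of the Hellinger distance between its translates. For densities with finitely many power singularities, $q=2$ and $\omega(\delta)\asymp\delta^{1/a}$ for some $0<a<2$. Theorem~\ref{thm:lower} gives matching lower bounds. The estimator is not told $s$, $q$ or the error law. Under the assumptions of \citet{MZ2023} it also satisfies \eqref{eq:MZ}, with no additive logarithm (Corollary~\ref{cor:MZ}).

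Optimally weighted CQR in the root-$n$ regime was studied by \citet{K1984}, \citet{BFW2011} and \citet{ZX2014}. \citet{FKXS2024} learn the asymptotically best convex loss in fixed dimension. For uniform errors, \citet{YN2024} obtain faster rates with a Chebyshev Lasso. Adaptation to the Hellinger modulus in the symmetric location model is treated by \citet{CV2025} and \citet{WG2026}.

The closest work is that of \citet{CS2026}, on regression without sparsity. For symmetric log-concave errors they attain $\omega(Cp\log^4(n)/n)$ in polynomial time. Their estimator for mixtures of such laws is computationally intractable. They also give a multiscale descent method with a non-monotone score for symmetric unimodal errors, whose guarantee is stated in terms of the number of low-variance observations. To our knowledge, \eqref{eq:intro} is the first polynomial-time bound at the Hellinger rate in growing dimension that covers interior singularities of an unknown density.

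Several ingredients are borrowed. Smoothed Fisher information was used for finite-sample location estimation by \citet{GLPV2022}. Our score estimate is a form of denoising score matching \citep{V2011}. Sample splitting and Le Cam's device of rounding a pilot estimator are classical \citep{B1982}. The penalty weights are those of the capped-$\ell_1$ method \citep{Z2010}, and bounds that charge the selection cost only to weak coefficients appear in \citet{FZ2019}. The main new step is Proposition~\ref{prop:lin}. It uses a band-limited kernel to control the Newton remainder by the same information that the procedure estimates, which removes the need for convexity.

These gains have costs. Our estimator differs from that of \citet{MZ2023}, and we treat only the slopes. It needs logarithmically many iterations, compared with their $\log\log p$. Our constants depend on both extreme eigenvalues of the design covariance and are not optimized.

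Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states its properties, and Section~\ref{sec:alg} covers computation. The appendix contains the proofs.

\section{Sparse composite quantile regression with signed weights}\label{sec:method}

\subsection{Preliminaries}

We observe $n\ge3$ independent copies of $(x,y)$. Let $F$ be the law of $\varepsilon$, and let $\cS$ be the support of $\beta^*$, with $|\cS|=s\ge1$. Put $\phi(k)=k\log(ep/k)$ for real $0<k\le p$ and $\phi(0)=0$. The function $\phi$ is increasing, with $\phi(k)\ge k$ and $\phi(p)=p$.

Let $K$ be a kernel satisfying condition (A1) below, and write $K_h(t)=K(t/h)/h$. Let $\zeta$ have density $K$, independently of the data, and put $\xi=-K'(\zeta)/K(\zeta)$. Condition (A1) ensures that $|\xi|\le1$.

For $q\ge1$, let $\Psi_q$ be the set of right-continuous step functions $\RR\to[-1,1]$ with at most $q$ jumps. With $\sgn(0)=1$, let
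\[
\Psi_0=\{\theta\,\sgn(\cdot-\alpha):|\theta|\le1,\ \alpha\in\RR\}.
\]
These classes increase with $q$. Each is closed under translation and under multiplication by numbers in $[-1,1]$.

Suppose $\psi$ has jumps $w_k$ at the points $\alpha_k$. Up to an additive constant, $\psi_h=\psi*K_h$ is the derivative of the smoothed composite loss
\begin{equation}\label{eq:loss}
t\mapsto\sum_k w_k\,(\rho_{\tau_k}*K_h)(t-\alpha_k),\qquad\rho_\tau(t)=t\{\tau-1(t<0)\}.
\end{equation}
Equal weights give the loss of \citet{MZ2023}. We allow weights of either sign. The additive constant cancels from our update, so it suffices to specify $\psi$.

\subsection{A reweighted Newton iteration}

Take three disjoint subsamples of size $n_0=\lfloor n/3\rfloor$, denoted by $(x_i,y_i)$, $(x_i',y_i')$ and $(x_i'',y_i'')$. Draw independent copies $(\zeta_i,\xi_i)$, $i\le n_0$, of $(\zeta,\xi)$. The same subsamples and draws are used at every iteration. Set
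\[
\hat\Sigma=\frac1{2n_0}\sum_{i=1}^{n_0}(x_i'-x_i'')(x_i'-x_i'')\T .
\]
Fix a small constant $\eta$, a nonrandom $h_0>0$ and an initial value $\hat\beta^0$. Iteration $t$ uses the bandwidth $h=h_t=2^{-t}h_0$ and an integer $d\in\{1,\ldots,n\}$ chosen in Section~\ref{sec:tuning}. Put $q(d)=\lfloor d/\log n\rfloor$. Define $k\in(0,p]$ by $\phi(k)=\min(d,p)$, and let $\bar k=\lfloor k\rfloor$.

\begin{itemize}
\item[1)] {\it Screening and rounding.} Let $\hat\cS=\{j:|\hat\beta^t_j|>\eta h/\sqrt k\}$. For $j\in\hat\cS$, let $\tilde\beta_j$ be a multiple of $\eta h/\sqrt d$ nearest to $\hat\beta_j^t$. Set the other entries of $\tilde\beta$ to zero. Let $r_i,r_i',r_i''$ be the residuals $y-x\T\tilde\beta$ in the three subsamples.

\item[2)] {\it Levels and weights.} With a fixed rule for breaking ties, compute
\begin{equation}\label{eq:fit}
\hat\psi\in\arg\min_{\psi\in\Psi_{q(d)}}\sum_{i=1}^{n_0}\{\xi_i-\psi(r_i+h\zeta_i)\}^2,
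\qquad
\hat\delta=\frac1{n_0}\sum_{i=1}^{n_0}\hat\psi(r_i+h\zeta_i)^2 .
\end{equation}

\item[3)] {\it Penalized Newton step.} Let
\[
\hat G=\frac1{2n_0}\sum_{i=1}^{n_0}\{\hat\psi_h(r_i')-\hat\psi_h(r_i'')\}(x_i'-x_i''),\qquad\lambda=\eta^{3/2}h/\sqrt{\bar k},
\]
and take
\begin{equation}\label{eq:update}
\hat\beta^{t+1}\in\arg\min_{\|\beta-\hat\beta^t\|_2\le h}
\Big\{\frac12(\beta-\tilde\beta)\T\hat\Sigma(\beta-\tilde\beta)-\frac h{\hat\delta}\,\hat G\T(\beta-\tilde\beta)+\lambda\|\beta_{\hat\cS^c}\|_1\Big\}.
\end{equation}
When $\bar k=0$, the penalty stands for the constraint $\beta_{\hat\cS^c}=0$.
\end{itemize}

The vector $-\hat G$ is the gradient of the empirical loss \eqref{eq:loss}, with the covariates centered within pairs. The matrix $(\hat\delta/h)\hat\Sigma$ estimates its Hessian. Problem \eqref{eq:update} is convex whatever the signs of the weights.

\subsection{Selection of tuning parameters}\label{sec:tuning}

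At each iteration, carry out steps 1) and 2) for every $d\le n$. Call $d$ {\it accepted} if
\begin{equation}\label{eq:accept}
\eta^4n\hat\delta\ge d .
\end{equation}
Step 3) uses the largest accepted $d$. This choice fixes the number of levels, the screening threshold and the penalty. If no $d$ is accepted, or if \eqref{eq:update} is infeasible, set $\hat\beta^{t+1}=\hat\beta^t$.

The initialization must satisfy
\begin{equation}\label{eq:init}
\|\hat\beta^0-\beta^*\|_2\le\eta h_0 .
\end{equation}
One may take $\hat\beta^0=0$ with a crude $h_0$, which enters the iteration count and failure probability only through its logarithm. A pilot computed from the same data is also allowed. In that case the probability that \eqref{eq:init} fails is added to the failure probabilities below.

\section{Statistical analysis}\label{sec:theory}

The following two conditions are assumed throughout.
\begin{itemize}
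\item[(A1)] The kernel $K$ is an even probability density whose Fourier transform has compact support. Moreover, $K(t)\asymp(1+|t|)^{-4}$ and $|K'|\le K$.
\item[(A2)] The vector $x$ has mean $\mu$ and covariance $\Sigma\succeq\gamma_pI$ for some $\gamma_p>0$. For all $w\in\RR^p$, the sub-Gaussian norm of $(x-\mu)\T w$ is at most $\nu\|w\|_2$.
\end{itemize}
For an example of (A1), note that $(t-\sin t)/t^3=\frac12\int_0^1(1-u)^2\cos(tu)\,du$ is positive, is of order $(1+|t|)^{-2}$, and has a bounded logarithmic derivative. A suitable dilation of its normalized square satisfies (A1).

Constants $c,C$ depend only on $(\nu,\gamma_p,K)$ unless stated otherwise. We assume $0<\eta\le\eta_0$, where $\eta_0\le1/4$ is a sufficiently small constant of this kind. In Proposition~\ref{prop:lin}, Theorem~\ref{thm:path} and their proofs, $c$ and $C$ do not depend on $\eta$. Afterwards $\eta$ is fixed and they may.

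\subsection{Information after smoothing}

For a given $h>0$, define
\[
A(\psi)=\EE\,\xi\psi(\varepsilon+h\zeta),\qquad V(\psi)=\EE\,\psi(\varepsilon+h\zeta)^2,\qquad
\cI_q(h)=\sup_{\psi\in\Psi_q}\{2A(\psi)-V(\psi)\}.
\]
Then $0<\cI_0(h)\le\cI_1(h)\le\cdots\le1$, and these numbers are unchanged by translating $F$. Let $F_h$ and $f_h$ be the distribution function and density of $\varepsilon+h\zeta$. Since $A(\psi)=-h\int\psi f_h'$, optimizing over the values of $\psi$ gives $\cI_0(h)=4h^2\|f_h\|_\infty^2$ and, for $q\ge1$,
\begin{equation}\label{eq:Iq}
\cI_q(h)=h^2\sup_{\alpha_1<\cdots<\alpha_q}\sum_{l=0}^q\frac{\{f_h(\alpha_{l+1})-f_h(\alpha_l)\}^2}{F_h(\alpha_{l+1})-F_h(\alpha_l)},
\end{equation}
where $\alpha_0=-\infty$ and $\alpha_{q+1}=\infty$. The optimal values lie in $[-1,1]$ because $|\xi|\le1$. Thus $h^{-2}\cI_q(h)$ is the Fisher information in the best $q$ quantiles of the smoothed law. If some interval of length $Rh$ has $F$-probability $\pi_0$, then
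\begin{equation}\label{eq:I0}
\cI_0(h)\ge4\pi_0^2\min_{|t|\le R}K(t)^2 .
\end{equation}

For a fixed $\beta$, put $r=y-x\T\beta$, and define $A_\beta$ and $V_\beta$ as above with $r$ in place of $\varepsilon$.

\begin{proposition}\label{prop:lin}
Let $F$ be arbitrary, let $q\ge0$, and suppose $v=\beta-\beta^*$ satisfies $\|v\|_2\le4\eta h$.
\begin{itemize}
\item[(i)] Some $\psi\in\Psi_q$ satisfies $A_\beta(\psi)\ge\cI_q(h)/8$ and $V_\beta(\psi)\le C\cI_q(h)$.
\item[(ii)] Every $\psi\in\Psi_q$ satisfies
\[
\big\|\Cov(\psi_h(r),x)+h^{-1}A_\beta(\psi)\Sigma v\big\|_2\le C\eta^2\{\cI_q(h)+V_\beta(\psi)\}.
\]
\end{itemize}
\end{proposition}

Part (i) says that the residuals retain the information in the errors. By part (ii), the linear term for a nearly optimal score is of order $\eta\,\cI_q(h)$ and the remainder is of order $\eta^2\cI_q(h)$. This holds however much the signed weights cancel.

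\subsection{Oracle rate of convergence}

For $b>0$, let $s_b=|\{j\in\cS:|\beta_j^*|<b\}|$ be the number of weak coefficients. Our first theorem places no condition on $F$.

\begin{theorem}\label{thm:path}
Fix $b>0$ and an integer $T\ge0$. Suppose there are nonrandom integers $d_0,\ldots,d_{T-1}$ such that
\begin{equation}\label{eq:budget}
s+\phi(s_b)+\min\{s,h_t^2/b^2\}\log(ep/s)\ \le\ d_t\ \le\ \eta^5n\,\cI_{q(d_t)}(h_t).
\end{equation}
With probability at least $1-\sum_{t<T}e^{-d_t}$, every initial value satisfying \eqref{eq:init} yields
\[
\|\hat\beta^t-\beta^*\|_2\le\eta h_t\ \text{ for all }t\le T,
\qquad
\|\hat\beta^t-\beta^*\|_2\le3h_T\ \text{ for all }t\ge T .
\]
\end{theorem}

The left side of \eqref{eq:budget} measures the complexity of the signal at resolution $h_t$. It decreases as the strong coefficients become visible. The second conclusion shows that no stopping rule is needed. From now on we assume \eqref{eq:init}, and write $\log_2^+=\max(\log_2,0)$.

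\begin{corollary}\label{cor:MZ}
Suppose $F$ has a density that is at least $\underline f$ on some interval of length $\ell$. Let $z>0$, and assume
\[
n\ge C(\underline f\ell)^{-2}\{\phi(s)+z\},\qquad
\min_{j\in\cS}|\beta_j^*|\ge C\underline f^{-1}\sqrt{\log(ep/s)/n}.
\]
With probability at least $1-e^{-(s+z)}-\lceil\log_2^+(h_0/\ell)\rceil e^{-cn\underline f^2\ell^2}$,
\[
\|\hat\beta^t-\beta^*\|_2\le C\underline f^{-1}\sqrt{(s+z)/n}
\quad\text{for all }t\ge\log_2^+(h_0\underline f\sqrt n).
\]
\end{corollary}

The $l_0$-Lipschitz density of \citet{MZ2023} satisfies this hypothesis with lower bound $\underline f/2$ and $\ell=\underline f/l_0$. Corollary~\ref{cor:MZ} removes $\log q$ from \eqref{eq:MZ} and the factor $q$ from the sample size. It replaces $\log p$ by $\log(ep/s)$ in both the sample size and the signal strength, and it needs no smoothness. The last term in the probability vanishes if $h_0\le\ell$, which is possible when their $\ell_1$-penalized estimator serves as the pilot.

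We turn to the rate that is optimal for the given error law. Suppose $F$ has a density $f$ and interquartile range $\sigma$. Let $F^u$ be the law of $\varepsilon+u$, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and set
\[
\cH(h)=\sup_{|u|\le h}H^2(F,F^u),\qquad\omega(\delta)=\sup\{h:\cH(h)\le\delta\}.
\]
Define $\cH_q(h)$ like $\cH(h)$, after grouping both laws into the cells of a partition of $\RR$ with at most $q$ cut points, and taking the supremum over partitions as well. For a constant $L\ge2$ and an integer $q\ge1$, consider the following conditions.
\begin{itemize}
\item[(A3)] $\cH(h/L)\le\cH(h)/2$ for all $0<h\le\sigma$.
\item[(A4)] $\cH_q(h)\ge\cH(h)/L$ whenever $h\le\sigma$ and $\cH(h)\ge1/n$.
\end{itemize}
Condition (A3) asks the Hellinger distance to decay like some power of the shift. Condition (A4) asks $q$ cut points to retain a fixed fraction of it. Constants $c_L,C_L$ may also depend on $L$.

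\begin{proposition}\label{prop:hell}
Under (A3) and (A4), $\cI_q(h)\ge c_L\cH(h)$ for every $h$ with $\cH(h)\ge1/n$.
\end{proposition}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume (A3) and (A4). Let $z>0$ and $n\ge C_L\{\phi(s)+q\log n+z\}$. Put
\[
b=\frac{C_L}{\sqrt s}\,\omega\Big(\frac{\phi(s)}n\Big),\qquad
D=s+\phi(s_b)+q\log n+z,\qquad
T=\Big\lceil\log_2^+\frac{h_0}{\omega(D/n)}\Big\rceil .
\]
With probability at least $1-e^{-D}-Te^{-c_Ln}$,
\[
\|\hat\beta^t-\beta^*\|_2\le C_L\,\omega(D/n)\quad\text{for all }t\ge T .
\]
\end{theorem}

If $\min_{j\in\cS}|\beta_j^*|\ge b$, then $s_b=0$ and we obtain \eqref{eq:intro}. With no signal condition, the bound still holds with $\phi(s_b)\le s\log(ep/s)$. We now verify (A3) and (A4) for concrete families.

\begin{proposition}\label{prop:ex}
\begin{itemize}
\item[(i)] Suppose $\sqrt f$ is locally absolutely continuous off a nonempty finite set $\{t_j\}$, and its derivative is square integrable outside every neighborhood of this set. Suppose that, for $u$ near zero,
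\[
\sqrt{f(t_j+u)}=R_j(u)+c_j^{\pm}|u|^{(a_j-1)/2}\qquad(\pm u>0),
\]
where $0<a_j<2$ and $R_j$ is absolutely continuous with $R_j'\in L^2$. Assume $(c_j^+,c_j^-)\ne(0,0)$, and $c_j^+\ne c_j^-$ if $a_j=1$. Then (A3) and (A4) hold with $q=2$ and some $L$ depending only on $f$. Moreover, $\omega(\delta)\asymp\delta^{1/a}$ as $\delta\to0$, where $a=\min_ja_j$.
\item[(ii)] If every set $\{t:f(t-u)>\kappa f(t)\}$, with $u\in\RR$ and $\kappa>1$, is a union of at most $m_0$ intervals, then (A4) holds with $L=16$ and $q=4m_0\lceil\log_4(4n)\rceil$. Every log-concave density has $m_0=1$ and satisfies (A3) with $L=16$.
\end{itemize}
\end{proposition}

Part (i) covers poles ($a<1$), jumps ($a=1$), and zeros and cusps ($1<a<2$). The oracle rate is then $\{(s+\log n+z)/n\}^{1/a}$. For the density \eqref{eq:cauchy}, the error is of order $(s+\log n+z)/n$ once the nonzero coefficients exceed a multiple of $\sqrt s\log(ep/s)/n$.

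Theorem~\ref{thm:path} also applies when (A3) fails, as it does for a law with an atom.

\begin{corollary}\label{cor:atom}
Suppose $\varepsilon=0$ with probability $\alpha$, and otherwise $\varepsilon$ has a Lipschitz density $f_0$. Let $z>0$ and
\[
\alpha n\ge C\{\phi(s)+\log n+z\}^{3/4}n^{1/4},
\]
where $C$ may depend on $f_0$. For every $T$, we have $\|\hat\beta^T-\beta^*\|_2\le2^{-T}h_0$ with probability at least $1-Tn^{-2}e^{-z}$.
\end{corollary}

For $s=p$ and Gaussian $f_0$, this is the planted regression problem of \citet{CS2026}. Their Theorem 1.5 reaches the threshold $p^{3/4}n^{1/4}$ up to a factor $\log^5$, and they prove a statistical query lower bound below that threshold. Their lower bound suggests that efficient methods cannot avoid a condition on the intermediate scales such as \eqref{eq:budget}.

\subsection{Minimax lower bounds}

In this subsection $\mu=0$ and $\beta_0^*=0$, and the estimator may know $F$ and the law of $x$. Let $\Theta(s,m,b)$ be the set of vectors with $s$ nonzero entries, at most $m$ of which are smaller than $b$ in absolute value.

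\begin{theorem}\label{thm:lower}
Assume (A3) and $p\ge4s$.
\begin{itemize}
\item[(i)] Let $b>0$, $m\in\{0,\ldots,s\}$ and $z\ge2$, and suppose $D_0=s+\phi(m)+z<n/4$. Then
\[
\inf_{\hat\beta}\sup_{\beta\in\Theta(s,m,b)}\PP_\beta\big\{\|\hat\beta-\beta\|_2\ge c_L\,\omega(D_0/n)\big\}\ge e^{-z}.
\]
\item[(ii)] Suppose $\phi(s)<n/4$, and put $r=c_L\omega(\phi(s)/n)$. For every estimator there is a $\beta$ with $s$ nonzero entries, all equal to $r/\sqrt s$, such that $\PP_\beta(\|\hat\beta-\beta\|_2\ge r/8)\ge1/4$.
\end{itemize}
\end{theorem}

By part (i) and \eqref{eq:double} below, the rate in Theorem~\ref{thm:main} is optimal whenever $s+\phi(s_b)+z\gtrsim q\log n$. We do not know whether the term $q\log n$ is needed otherwise. Part (ii) shows that the signal threshold has the right order. Just below it the error is of order $\omega(\phi(s)/n)$, which exceeds $\omega(s/n)$ by a factor of at least $\lfloor\sqrt{\log(ep/s)}\rfloor$. A lower bound without sparsity, for Gaussian designs and symmetric unimodal errors, is Theorem 1.8 of \citet{CS2026}.

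\section{Algorithm}\label{sec:alg}

After the points $r_i+h\zeta_i$ are sorted, \eqref{eq:fit} is a least squares segmentation problem. Dynamic programming solves it exactly in $O(qn^2)$ operations \citep{B1961}. For $q=0$, one pass through the cumulative sums suffices. An iteration therefore consists of at most $n$ such problems and one weighted Lasso problem over a Euclidean ball. For a fixed density as in Proposition~\ref{prop:ex}(i), and $h_0$ polynomial in $n$, Theorem~\ref{thm:main} calls for $O(\log n)$ iterations.

\appendix
\section{Proof of main results}

\subsection{Proof of Proposition \ref{prop:lin}}

Put $U=-(x-\mu)\T v/h$, whose sub-Gaussian norm is at most $4\nu\eta$. The residual $r$ equals $\varepsilon+hU$ plus a constant. We absorb this constant into $\varepsilon$, which leaves $\cI_q=\cI_q(h)$ unchanged.

Fix $\psi\in\Psi_q$, and write $\psi^u=\psi(\cdot+hu)$ and $m(u)=\EE\,\psi^u(\varepsilon+h\zeta)$. The function $m$ is the convolution of a bounded function with $K$. Differentiating the kernel gives $m'(u)=A(\psi^u)$. By (A1), $K(t+u)\le C(1+|u|)^4K(t)$, so
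\begin{equation}\label{eq:Vshift}
c(1+|u|)^{-4}V(\psi)\le V(\psi^u)\le C(1+|u|)^4V(\psi).
\end{equation}
Averaging over $U$ gives $cV(\psi)\le V_\beta(\psi)\le CV(\psi)$.

Let $B=\cI_q+V(\psi)$. Both $\psi^u$ and $-\psi^u$ belong to $\Psi_q$, and hence
\[
2|m'(u)|\le\cI_q+V(\psi^u)\le C(1+|u|)^4B .
\]
Choose a real even Schwartz function $\chi$ whose Fourier transform equals one on the support of that of $K$. Then $K=K*\chi$, so $m=m*\chi$ and $m''=m'*\chi'$. It follows that
\begin{equation}\label{eq:m2}
|m''(u)|\le C(1+|u|)^4B .
\end{equation}
Since $A_\beta(\psi)=\EE\,m'(U)$ and $A(\psi)=m'(0)$, we obtain
\begin{equation}\label{eq:Ashift}
|A_\beta(\psi)-A(\psi)|\le C\eta B .
\end{equation}

For (i), take $\psi$ with $2A(\psi)-V(\psi)\ge\cI_q/2$. If $V(\psi)>A(\psi)$, multiplying $\psi$ by $A(\psi)/V(\psi)$ increases $2A-V$ and makes $V=A$. We may thus assume $V(\psi)\le A(\psi)$. Then $V(\psi)\le\cI_q$ and $A(\psi)\ge\cI_q/4$, so \eqref{eq:Ashift} proves (i) for small $\eta$.

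For (ii), note that $\EE\{\psi_h(r)\mid x\}=m(U)$. For a unit vector $w$, Taylor's theorem and \eqref{eq:m2} give
\[
\Cov(\psi_h(r),x\T w)=\EE\big[\{m(U)-m(0)\}(x-\mu)\T w\big]=-h^{-1}A(\psi)\,v\T\Sigma w+O(\eta^2B).
\]
By \eqref{eq:Ashift} and $\|\Sigma v\|_2\le C\eta h$, replacing $A(\psi)$ by $A_\beta(\psi)$ adds another $O(\eta^2B)$. \qed

\subsection{Proof of Theorem \ref{thm:path}}

Fix $t<T$ and write $h=h_t$. We construct an event of probability at least $1-e^{-d_t}$ on which, for every possible value of $\hat\beta^t$,
\begin{equation}\label{eq:step}
\|\hat\beta^t-\beta^*\|_2\le\eta h\quad\Longrightarrow\quad\|\hat\beta^{t+1}-\beta^*\|_2\le\eta h/2 .
\end{equation}
The first conclusion then follows by induction. The second follows because the iterates move by at most $\sum_{t\ge T}h_t=2h_T$ after time $T$.

Note that $d_t\le n$. In Steps 1 and 2, $d$ is any integer in $[d_t,n]$ and $q=q(d)$.

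\medskip\noindent{\it Step 1: the rounded iterate lies in a small nonrandom set.} We first show that
\begin{equation}\label{eq:weak}
|\{j\in\cS:|\beta_j^*|<h/\sqrt k\}|\le\bar k .
\end{equation}
Let $a=\min\{1,h^2/(sb^2)\}$. By \eqref{eq:budget}, $\phi(as)=a\phi(s)+sa\log(1/a)\le d$ and $\phi(s_b)\le d$. Thus $k\ge\max(as,s_b)$. If $a=1$, then $k\ge s$ and \eqref{eq:weak} is immediate. Otherwise $h/\sqrt k\le b$, and the left side of \eqref{eq:weak} is at most $s_b$.

Suppose $\|\hat\beta^t-\beta^*\|_2\le\eta h$. At most $\bar k$ indices satisfy $|\hat\beta^t_j-\beta_j^*|>\eta h/\sqrt k$, and they include $\hat\cS\setminus\cS$. Any other index in $\cS\setminus\hat\cS$ has $|\beta_j^*|\le2\eta h/\sqrt k$ and is counted in \eqref{eq:weak}. Hence
\begin{equation}\label{eq:supp}
|\hat\cS\setminus\cS|\le\bar k,\qquad|\hat\cS\,\triangle\,\cS|\le2\bar k .
\end{equation}
Also $s+\bar k\le2d$. Screening thus adds at most $\sqrt2\,\eta h$ to the error, and rounding adds at most $\eta h/\sqrt2$. So $\tilde\beta$ belongs to
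\[
\cB=\big\{\beta\in(\eta h/\sqrt d)\,\mathbb Z^p:\ \|\beta-\beta^*\|_2\le4\eta h,\ \|\beta_{\cS^c}\|_0\le\bar k\big\}.
\]

There are at most $e^{\phi(\bar k)}\le e^d$ subsets of $\cS^c$ of size at most $\bar k$. For every real $u$ we have $\sum_{l\in\mathbb Z}e^{-(l-u)^2}\le3$. A ball of radius $4\sqrt d$ in dimension at most $2d$ therefore contains at most $e^{16d}3^{2d}$ integer points. Consequently $|\cB|\le e^{20d}$.

\medskip\noindent{\it Step 2: deviation bounds.} Fix $\beta\in\cB$, and consider $\hat\psi$, $\hat\delta$ and $\hat G$ computed with $\tilde\beta=\beta$. Put $Z_i=r_i+h\zeta_i$ and
\[
\hat A(\psi)=\frac1{n_0}\sum_i\xi_i\psi(Z_i),\qquad\hat V(\psi)=\frac1{n_0}\sum_i\psi(Z_i)^2,\qquad
G_\beta(\psi)=\Cov(\psi_h(r),x).
\]
Let $\cW$ be the set of unit vectors with at most $\bar k$ nonzero entries outside $\cS$. We claim that each of the following holds with probability at least $1-e^{-25d}$:
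\begin{align}
|\hat A(\psi)-A_\beta(\psi)|+|\hat V(\psi)-V_\beta(\psi)|&\le C\big\{\sqrt{V_\beta(\psi)d/n}+d/n\big\}\quad\text{for all }\psi\in\Psi_q,\label{eq:dev1}\\
\sup_{w\in\cW}|w\T\{\hat G-G_\beta(\hat\psi)\}|&\le C\big\{\sqrt{V_\beta(\hat\psi)d/n}+d/n\big\},\label{eq:dev2}\\
\sup_{w,w'\in\cW}|w\T(\hat\Sigma-\Sigma)w'|&\le C\sqrt{d/n}.\label{eq:dev3}
\end{align}

Consider \eqref{eq:dev1} with $q=0$. For $\psi=\theta\,\sgn(\cdot-\alpha)$ we have $\hat V(\psi)=V_\beta(\psi)=\theta^2$. By symmetrization and Doob's inequality, the largest deviation over $\alpha$ of the average of $\xi_i\,\sgn(Z_i-\alpha)$ from its mean has expectation at most $C/\sqrt n$. The bounded differences inequality completes this case.

Now let $q\ge1$, so that $q\log n\le d$. The law of $Z_1$ is continuous, so we can cut $\RR$ into $n$ intervals of probability $1/n$. At most $n^q(2n+1)^{q+1}\le e^{Cd}$ functions in $\Psi_q$ are constant on these cells and take values in $n^{-1}\mathbb Z$. Bernstein's inequality and a union bound give \eqref{eq:dev1} for all of them. The same argument shows that every union of $q$ cells has empirical probability at most $Cd/n$. Any $\psi\in\Psi_q$ is within $1/n$ of one of these functions outside at most $q$ cells. Passing to that function changes each of $A_\beta,V_\beta,\hat A,\hat V$ by at most $Cd/n$, which proves \eqref{eq:dev1}.

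For \eqref{eq:dev2}, condition on the first subsample and the $\zeta_i$. Since $\beta$ is nonrandom, this fixes $\hat\psi$, and $\hat G$ is an average of independent vectors with mean $G_\beta(\hat\psi)$. We have $|\hat\psi_h|\le1$. With $U$ as in the previous proof, Jensen's inequality and \eqref{eq:Vshift} give
\[
\EE\{\hat\psi_h(r)^2\mid x\}\le C(1+|U|)^4V_\beta(\hat\psi).
\]
For a unit vector $w$ and $j\ge2$, the $j$th absolute moment of each summand of $w\T\hat G$ is therefore at most $C^jj!\,V_\beta(\hat\psi)$. The set $\cW$ is a union of at most $e^d$ unit spheres in subspaces of dimension at most $2d$. These spheres have $1/4$-nets of total size at most $e^{6d}$. Bernstein's inequality on the nets proves \eqref{eq:dev2}. Applied to products of sub-Gaussian variables on pairs of nets, it proves \eqref{eq:dev3}.

Take a union bound over $\beta\in\cB$ and $d\ge d_t$. The total failure probability is at most $\sum_{d\ge d_t}3e^{-5d}\le e^{-d_t}$. On the remaining event, Step 1 lets us use the three bounds at the data-dependent $\tilde\beta$ for every $d\ge d_t$.

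\medskip\noindent{\it Step 3: the selected score.} Since $|\xi_i|\le1$, the bound on the values of $\psi$ does not constrain \eqref{eq:fit}. The normal equations give
\[
\hat\delta=\hat A(\hat\psi)=\hat V(\hat\psi)=\max_{\psi\in\Psi_q}\{2\hat A(\psi)-\hat V(\psi)\}.
\]
By \eqref{eq:dev1}, the function in Proposition~\ref{prop:lin}(i) has $\hat A\ge\cI_q(h)/16-Cd/n$ and $\hat V\le C\cI_q(h)+Cd/n$. Inserting a small constant multiple of it in the maximum yields
\begin{equation}\label{eq:complete}
\hat\delta\ge c\,\cI_q(h)-Cd/n .
\end{equation}
For $d=d_t$, the right side is at least $(c\eta^{-5}-C)d/n$ by \eqref{eq:budget}. Thus $d_t$ is accepted when $\eta$ is small.

From now on $d$ is the largest accepted value, so $d\ge d_t$ and $d/n\le\eta^4\hat\delta\le\eta^4$. By \eqref{eq:complete} and \eqref{eq:dev1},
\begin{equation}\label{eq:sound}
\cI_q(h)\le C\hat\delta,\qquad V_{\tilde\beta}(\hat\psi)\le C\hat\delta,\qquad|A_{\tilde\beta}(\hat\psi)-\hat\delta|\le C\eta^2\hat\delta .
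\end{equation}
Put $v=\tilde\beta-\beta^*$ and $N=(h/\hat\delta)\hat G+\hat\Sigma v$. Abbreviating $G=G_{\tilde\beta}(\hat\psi)$ and $A=A_{\tilde\beta}(\hat\psi)$, we have
\[
N=\frac h{\hat\delta}(\hat G-G)+\frac h{\hat\delta}\Big(G+\frac Ah\Sigma v\Big)+\Big(1-\frac A{\hat\delta}\Big)\Sigma v+(\hat\Sigma-\Sigma)v .
\]
Bound the four terms by \eqref{eq:dev2}, Proposition~\ref{prop:lin}(ii), \eqref{eq:sound} and \eqref{eq:dev3}, respectively. The last bound applies because $v$ is a multiple of a vector in $\cW$. With $\rho=\eta^{3/2}h$ and $\eta$ small, we obtain
\begin{equation}\label{eq:N}
\sup_{w\in\cW}|w\T N|\le C\eta^2h\le\rho/2 .
\end{equation}

\medskip\noindent{\it Step 4: the penalized update.} If $\bar k=0$, then $\hat\cS=\cS$ by \eqref{eq:supp}. Thus $\beta^*$ is feasible in \eqref{eq:update} in all cases. Let $\Delta=\hat\beta^{t+1}-\beta^*$ and
\[
\|\Delta\|_*=\|\Delta\|_2+\|\Delta_{\cS^c}\|_1/\sqrt{\bar k},
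\]
where the second term is zero if $\bar k=0$.

Split the entries outside $\cS$ into blocks of size $\bar k$ in decreasing order of magnitude, and join the first block to $\cS$. This writes $\Delta=\sum_lc_lw_l$ with $w_l\in\cW$ and $\sum_l|c_l|\le\|\Delta\|_*$. By \eqref{eq:N} and \eqref{eq:dev3},
\[
|N\T\Delta|\le\rho\|\Delta\|_*/2,\qquad\Delta\T\hat\Sigma\Delta\ge\gamma_p\|\Delta\|_2^2-C\eta^2\|\Delta\|_*^2 .
\]
The smooth part of \eqref{eq:update} has gradient $-N$ at $\beta^*$. If $\bar k\ge1$, the penalty at $\beta^*$ exceeds the penalty at $\hat\beta^{t+1}$ by at most
\[
\lambda\big(\|\Delta_{\hat\cS\triangle\cS}\|_1-\|\Delta_{\cS^c}\|_1\big)\le\rho\,(3\|\Delta\|_2-\|\Delta\|_*),
\]
by \eqref{eq:supp}. If $\bar k=0$, both penalties vanish and the right side is nonnegative. Comparing the two objective values gives
\[
\tfrac12\Delta\T\hat\Sigma\Delta+\tfrac12\rho\|\Delta\|_*\le3\rho\|\Delta\|_2 .
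\]
Hence $\|\Delta\|_*\le6\|\Delta\|_2$, and so $\Delta\T\hat\Sigma\Delta\ge\gamma_p\|\Delta\|_2^2/2$ for small $\eta$. It follows that $\|\Delta\|_2\le12\eta^{3/2}h/\gamma_p\le\eta h/2$, which is \eqref{eq:step}. \qed

\subsection{Proof of Corollary \ref{cor:MZ}}

By \eqref{eq:I0}, $\eta^5\cI_q(h)\ge c_0\underline f^2\min(h,\ell)^2$ for all $q$ and $h$, with a constant $c_0>0$. Put $a_t=c_0n\underline f^2\min(h_t,\ell)^2$ and $d_t=\lfloor a_t\rfloor$. For a large constant $C_1$, let $b=C_1\underline f^{-1}\sqrt{\log(ep/s)/n}$, so that $s_b=0$. Let $T$ be the first index with $h_T\le C_1\underline f^{-1}\sqrt{(s+z)/n}$.

For $t<T$ with $h_t\le\ell$,
\[
a_t\ge c_0C_1^2\max\{s+z,\ (h_t/b)^2\log(ep/s)\}.
\]
For $h_t>\ell$, the sample size condition makes $a_t$ a large multiple of $\phi(s)+z$. Thus \eqref{eq:budget} holds. In the first range the $a_t$ form a geometric progression with ratio $1/4$, so the terms $e^{-d_t}$ sum to at most $e^{-(s+z)}$. The second range has at most $\lceil\log_2^+(h_0/\ell)\rceil$ terms, each at most $e^{-cn\underline f^2\ell^2}$. Theorem~\ref{thm:path} gives the result. \qed

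\subsection{Proof of Proposition \ref{prop:hell}}

We first record some facts that are also used later. The function $\cH$ is continuous and nondecreasing, and $\cH(\omega(\delta))=\delta$ for $0<\delta<2$. The total variation distance between $F$ and $F^\sigma$ is at least $1/2$, so $\cH(\sigma)\ge1/4$. The triangle inequality and the convexity of $H^2$ give
\begin{equation}\label{eq:Hfacts}
\cH(ah)\le\lceil a\rceil^2\cH(h),\qquad H^2(F,F_h)\le\EE\,\cH(h|\zeta|)\le C\cH(h).
\end{equation}
If $2^j\delta<1/4$, then $\omega(2^j\delta)\le\sigma$, and $j$ applications of (A3) give
\begin{equation}\label{eq:double}
\omega(2^j\delta)\le L^j\omega(\delta).
\end{equation}

Let $R=L^j$, where $j$ is a large integer depending only on $L$ and $K$. If $Rh>\sigma$, then \eqref{eq:I0} gives $\cI_q(h)\ge c_L$. This suffices because $\cH\le2$.

Suppose $Rh\le\sigma$, and put $B^2=\cH(Rh)/(2L)$. By (A3) and \eqref{eq:Hfacts},
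\[
H^2(F,F_h)\le C2^{-j}\cH(Rh)\le B^2/16 .
\]
By (A4), there are a shift $|u_0|\le Rh$ and a partition with at most $q$ cut points for which the grouped Hellinger distance between $F$ and $F^{u_0}$ is at least $B$. Let $\pi_l(u)$ be the probability that $\varepsilon+h\zeta+u$ falls in the $l$th cell. Grouping contracts the Hellinger distance. Hence the curve $u\mapsto(\sqrt{\pi_l(u)})_l$ has endpoints at $0$ and $u_0$ that are at least $B/2$ apart. By \eqref{eq:Iq}, its squared speed is
\[
\frac14\sum_l\frac{\pi_l'(u)^2}{\pi_l(u)}\le\frac{\cI_q(h)}{4h^2}.
\]
Therefore $\cI_q(h)\ge B^2/R^2\ge\cH(h)/(2LR^2)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition~\ref{prop:hell}, $\eta^5\cI_q(h)\ge c_1\cH(h)$ whenever $\cH(h)\ge1/n$, where $c_1$ depends on $L$. Let $C_1$ be a large constant depending on $L$, and put
\[
\underline h=\omega(C_1D/n),\qquad\bar h=\omega(C_1\phi(s)/n).
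\]
The sample size condition makes both arguments smaller than $1/4$. By \eqref{eq:double}, we can choose $C_L$ so that $3\underline h\le C_L\omega(D/n)$ and $\bar h\le b\sqrt s$.

Let $T'\le T$ be the first index with $h_{T'}\le\underline h$. For $t<T'$ put $d_t=\lfloor c_1n\cH(h_t)\rfloor$. Then $n\cH(h_t)\ge C_1D$. By \eqref{eq:Hfacts}, also
\[
n\cH(h_t)\ge\tfrac14C_1\phi(s)\min\{1,h_t^2/\bar h^2\}\ge\tfrac14C_1\min\{s,h_t^2/b^2\}\log(ep/s).
\]
For large $C_1$, these two bounds give the first inequality in \eqref{eq:budget}. They also give $d_t\ge q\log n$, so $q(d_t)\ge q$ and the second inequality holds.

Among the bandwidths in $(\underline h,\sigma]$, condition (A3) shows that $\cH(h_t)$ at least doubles whenever $t$ decreases by $\lceil\log_2L\rceil$. These bandwidths contribute at most
\[
\lceil\log_2L\rceil\sum_{j\ge0}\exp(1-2^jc_1C_1D)\le e^{-D}
\]
to $\sum_te^{-d_t}$. Each bandwidth above $\sigma$ has $\cH(h_t)\ge1/4$ and contributes at most $e^{-c_Ln}$. Now apply Theorem~\ref{thm:path} with $T'$ in place of $T$. \qed

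\subsection{Proof of Proposition \ref{prop:ex}}

(i) Let $P_j(u)=c_j^\pm|u|^{(a_j-1)/2}$ for $\pm u>0$. Since $0<a_j<2$, the function $P_j-P_j(\cdot-1)$ is square integrable. By homogeneity, $\|P_j-P_j(\cdot-u)\|_2^2$ is a constant multiple of $|u|^{a_j}$. Using smooth compactly supported cutoffs $\chi_j$ equal to one near $t_j$, write
\[
\sqrt f=R+\sum_j\chi_jP_j(\cdot-t_j),
\]
where $R$ is locally absolutely continuous with $R'\in L^2(\RR)$. Translating $R$ or a cutoff by $u$ contributes $O(|u|)$ in $L^2$. Thus $\cH(h)=O(h^a)$ as $h\to0$.

Choose $j$ with $a_j=a$. The function $P_j$ is homogeneous and not constant, so it is not periodic. There is therefore a compact interval $I$ of positive length, avoiding $0$ and $1$, on which $P_j-P_j(\cdot-1)$ does not vanish. Put $e_h=h^{(a-1)/2}$. Over distances of order $h$, the function $R_j$ varies by $O(h^{1/2})=o(e_h)$.

For small $h$, we can thus label the restrictions of $\sqrt f$ and $\sqrt{f(\cdot-h)}$ to $t_j+hI$ as $g_1$ and $g_2$ so that $g_2-g_1\ge ce_h$, while $g_2$ oscillates by $O(e_h)$. In particular, $\max g_2\le C\min g_2$, and
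\[
\|g_2\|_2-\|g_1\|_2=\frac{\int(g_2-g_1)(g_2+g_1)}{\|g_2\|_2+\|g_1\|_2}\ge ce_h\sqrt h ,
\]
with constants depending on $f$. The square of the left side is the contribution of the cell $t_j+hI$ to the grouped squared Hellinger distance. Hence $\cH_2(h)\asymp\cH(h)\asymp h^a$ as $h\to0$.

This gives the order of $\omega$, and it gives (A3) and (A4) for $h$ below some $h_*>0$. On $[h_*,\sigma]$ both conditions hold after enlarging $L$, because $\cH_2(h_*)>0$ and $\cH(\sigma/L)\to0$.

(ii) Choose $|u|\le h$ with $H^2(F,F^u)=\cH(h)\ge1/n$. Put $f^u=f(\cdot-u)$ and $g=(f^u-f)/(f^u+f)$, with $0/0=0$. Let $J=\lceil\log_4(4n)\rceil$. We quantize $g$ dyadically, in the spirit of \citet{PJL2024}, by cutting at the endpoints of the sets $\{\pm g>2^{-j}\}$ for $1\le j\le J$. This uses at most $4m_0J$ points.

On each cell, either $|g|\le2^{-J}$, or $g$ has constant sign and varies by a factor of at most two. The divergence $\Delta=\int g^2(f^u+f)$ is therefore at least $(\Delta-2\cdot4^{-J})/4$ after grouping. The inequalities $H^2\le\Delta\le2H^2$ hold for any pair of laws. Thus
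\[
\cH_q(h)\ge\{\cH(h)-1/(2n)\}/8\ge\cH(h)/16 .
\]

If $f$ is log-concave, its likelihood ratios are monotone, so $m_0=1$. Concavity of $f\circ F^{-1}$ gives $f\ge\|f\|_\infty/4$ between the quartiles. Hence $\cH(h)\le2h\|f\|_\infty\le4h/\sigma$. By Pr\'ekopa's theorem, $B(u)=\int\sqrt{ff^u}$ is log-concave. It is even with $B(0)=1$, so $\cH(h)=2\{1-B(h)\}$. For $h\le\sigma$ we have $B(h/4)\ge1/2$, and therefore
\[
\cH(h/16)\le-2\log B(h/16)\le-\tfrac12\log B(h/4)\le1-B(h/4)\le\cH(h)/2 .
\]
This is (A3) with $L=16$. \qed

\subsection{Proof of Corollary \ref{cor:atom}}

Constants here may depend on $f_0$. We show that $\cI_2(h)\ge c\alpha^{4/3}$ for all $h>0$. By \eqref{eq:I0}, $\cI_0(h)\ge c\min(h,1)^2$. This covers $h\ge c_0\alpha^{2/3}$, for any fixed $c_0>0$.

For smaller $h$, fix $t_0>0$ with $K(t_0)<K(0)$. If $c_0$ is small enough, then
\[
h\{f_h(0)-f_h(t_0h)\}\ge\alpha\{K(0)-K(t_0)\}-Ch^2\ge c\alpha,
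\]
while $F_h(t_0h)-F_h(0)\le\alpha+Ch\le C\alpha^{2/3}$. The claim follows from \eqref{eq:Iq}. Now apply Theorem~\ref{thm:path} with any $b$ and $d_t=\lceil3\phi(s)+2\log n+z\rceil$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The Kullback--Leibler divergence between translates of $F$ may be infinite. As in \citet{YB1999}, we compare them with a common reference law. We first prove that, for $0<r\le\sigma$ and $u\in\RR$,
\begin{equation}\label{eq:KL}
\KL(F^u\,\|\,F_r)\le C_L(1+|u|/r)^6\,\cH(r).
\end{equation}

Suppose $\Lambda=dQ'/dQ\le B$ with $B\ge1$, and let $M\ge1$ be an integer. The variational formula for relative entropy gives $M\,\EE_P\log\Lambda\le\KL(P\|Q')+\log\EE_Q\Lambda^{M+1}$. Taylor's theorem at $\Lambda=1$, together with $(\Lambda-1)^2\le4B(\sqrt\Lambda-1)^2$, gives
\[
\EE_Q\Lambda^{M+1}\le1+2M(M+1)B^MH^2(Q',Q).
\]
Consequently,
\begin{equation}\label{eq:chain}
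\KL(P\|Q)\le(1+1/M)\KL(P\|Q')+2(M+1)B^MH^2(Q',Q).
\end{equation}

Let $Q_j=F_{2^{-j}r}$ and $\kappa=1/\log_2L$. By (A1), $dQ_{j+1}/dQ_j\le C$. By (A3) and \eqref{eq:Hfacts}, $H^2(Q_{j+1},Q_j)\le C2^{-\kappa j}\cH(r)$. Choose $M$ with $1+1/M<2^\kappa$. Iterating \eqref{eq:chain} with $P=Q_J$ gives $\KL(Q_J\|F_r)\le C_L\cH(r)$ for every $J$. By lower semicontinuity, $\KL(F\|F_r)\le C_L\cH(r)$.

Now apply \eqref{eq:chain} with $M=1$, $P=F^u$, $Q=F_r$, and $Q'$ the translate of $F_r$ by $u$. Here $B=C(1+|u|/r)^4$ and $H^2(Q',Q)\le(1+|u|/r)^2\cH(r)$. This proves \eqref{eq:KL}.

Consider $N\ge4$ parameters that lie within distance $r$ of some $\beta^0$ and are at least $r/4$ apart. Take as reference the law under which $y-x\T\beta^0$ has distribution $F_r$ and is independent of $x$. By \eqref{eq:KL} and (A2), the mutual information between a uniformly chosen parameter and the sample is at most $C_Ln\cH(r)$. If this is at most $(\log N)/4$, Fano's inequality shows that every estimator has error at least $r/8$ with probability at least $1/4$ at one of these parameters.

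For (i), let $r=c_L\omega(D_0/n)\le\sigma$. By (A3), choosing $c_L$ small makes $n\cH(r)$ an arbitrarily small multiple of $\max\{s,\phi(m),z\}$. We distinguish which term is largest.

\smallskip\noindent{\it The term $s$.} Let $\beta^0$ have $s$ entries equal to $b+r$ and the rest zero. By a volume argument, the ball of radius $r$ around $\beta^0$ in these coordinates contains at least $4^s$ points that are at least $r/4$ apart. They all lie in $\Theta(s,m,b)$, and Fano's bound applies.

\smallskip\noindent{\it The term $\phi(m)$.} Let $\beta^0$ have $s-m$ entries equal to $b$ and the rest zero. There are $p'=p-s+m\ge\max(4m,3p/4)$ zero coordinates. By Lemma 4.10 of \citet{M2007}, a set of size $p'\ge4m$ has at least $\exp\{cm\log(p'/m)\}$ subsets of size $m$ whose pairwise symmetric differences have size at least $m/2$. It also has four disjoint subsets of size $m$. We can thus find such a family with $N\ge\max\{4,e^{c\phi(m)}\}$ members. Placing the value $r/\sqrt m$ on each subset gives parameters in $\Theta(s,m,b)$ to which Fano's bound applies.

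\smallskip\noindent{\it The term $z$.} Take $\beta^0$ as in the first case, and increase one of its nonzero entries, say the $j$th, by $r$. The squared Hellinger distance between the two laws of one observation is at most $\EE\,\cH(r|x_j|)\le C\cH(r)\le z/(8n)$. The affinity of the two sample laws is therefore at least $e^{-z/8}$. By Le Cam's inequality, the error is at least $r/2$ with probability at least $e^{-z/4}/4$ under one of them.

\smallskip
For $z\ge2$, both $1/4$ and $e^{-z/4}/4$ are at least $e^{-z}$. This proves (i). Part (ii) is the second construction with $m=s$ and $r=c_L\omega(\phi(s)/n)$. \qed

\end{document}
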